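\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{Span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scap}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}

\title{A short proof of the convergence rates of\\
kernel Laplacian regularization in semi-supervised learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian regularization lets unlabelled inputs decide where a regression
function may vary. Cabannes, Pillaud-Vivien, Bach and Rudi implemented it with
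kernels and a low-rank approximation, and obtained convergence rates whose
exponents do not depend on the dimension. Their analysis rests on Bernstein
inequalities for vectors and for operators. In this paper, we derive their
theorem from one orthogonal projection and three short lemmas on expectations,
without any concentration inequality. The logarithms disappear from the bound.
Like the original proof, this argument clips the estimate to the range of the
labels. One more lemma, based on the Golden--Thompson inequality, removes the
clipping.
\end{abstract}

When inputs are plentiful and labels are expensive, the inputs can be used to
build the regularizer. A natural choice is the mean squared gradient, which
discourages variations where data accumulate. Cabannes, Pillaud-Vivien, Bach and
Rudi \cite{CPBR} estimate this penalty in a reproducing kernel Hilbert space, and
solve the resulting problem on the span of $p$ sampled features. Their main
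theorem bounds the expected $L^2$ error of this estimate. To prove it, they expand
products of resolvents and projections on an event where the empirical operators
are accurate, establish four tail bounds, and then return to expectations. Yet the
statement only concerns an expectation, and the estimate is an orthogonal
projection for the empirical energy norm. Measuring the error in that norm first,
and in $L^2$ only at the end, makes all of these steps unnecessary.

\paragraph{Paper organization.}
Section~\ref{sec:laplacian} sets up the problem and Section~\ref{sec:kernel}
describes the estimate. The theorem is stated, and compared with the original one,
in Section~\ref{sec:statistics}. It is proven in Appendix~\ref{app:consistency}
for the clipped estimate, and Appendix~\ref{app:unclipped} removes the clipping.

\paragraph{Contributions.}
There are two. (\emph{i}) We give an elementary proof of Theorem~1 of \cite{CPBR},
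under the same assumptions and with the clipping used in its proof. It covers all
values of the parameters and every admissible value of the variance parameter, and
it improves $\log(p)/p$ to $1/p$. (\emph{ii}) We also prove the theorem as it is
literally stated, for the unclipped output of the algorithm, which the original
proof does not treat. Nothing from the analysis of \cite{CPBR} is used.

\paragraph{Related work.}
The proof in \cite{CPBR} follows the integral operator approach \cite{CDV}, with
the operator Bernstein inequality of \cite{Minsker} and the Nystr\"om analysis of
\cite{RCR}. We know of no other proof of the theorem. The follow-up works
\cite{PB,CB} estimate the Laplacian and its spectrum rather than a regression
function, and a recent study of kernel regression with derivatives \cite{BBMR} again
relies on covariance concentration. Closest in spirit is the note of Mourtada and
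Rosasco \cite{MR}, who analyze ridge regression without matrix concentration. Their
setting has no subsampling, derivatives or unlabelled data. Empirical process
bounds were combined with the Nystr\"om method in \cite{DDMR}.

Our ingredients have well-known ancestors. Proposition~\ref{prop:projection} is
C\'ea's argument for Galerkin methods \cite{Cea}. The telescoping sum of
Lemma~\ref{lem:lowrank} is standard for Kaczmarz iterations and online least
squares \cite{CLW,JST}. Lemma~\ref{lem:resolvent} is an operator version of
\cite[Lemma~2]{MR}, which we obtain from the second order resolvent identity of
\cite{LGZ}. Lemma~\ref{lem:contraction} uses symmetrization and contraction
\cite{LT}, the latter in the form given in \cite{MZ}. Lemma~\ref{lem:covariance}
adds dyadic weights to the trace exponential method of \cite{AW,Oliveira}; dyadic
blocks serve a related purpose in \cite{KU}.

\section{Laplacian regularization}
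\label{sec:laplacian}

In this section, we recall the setting of \cite{CPBR}.

Let $(X,Y)$ follow a compactly supported distribution $\rho$ on $\R^d\times\R$,
with marginal $\rho_X$ and with $|Y|\le c_Y$. The target is
$g_\rho(x)=\E[Y\mid X=x]$, and errors are measured in $L^2=L^2(\rho_X)$. Out of
independent copies $(X_i,Y_i)_{i\ge1}$, the learner sees the first $n$ inputs and
the first $n_\ell$ labels, where $1\le n_\ell\le n$.

The diffusion operator $\cL$ is the self-adjoint operator on $L^2$ associated with
the Dirichlet energy $\E|\nabla g(X)|^2$. As in \cite{CPBR}, its spectrum is taken
to be discrete. Its orthonormal eigenfunctions $e_i$ and its eigenvalues
$\omega_i\ge0$ satisfy
\begin{equation}
\label{eq:eigen}
\E[\nabla e_i(X)\cdot\nabla v(X)]=\omega_i\E[e_i(X)v(X)]
\qquad\text{for all }v\in H^1(\rho_X).
\end{equation}
Penalizing least squares by $\lambda$ times the Dirichlet energy leads to
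$g_\lambda=(1+\lambda\cL)^{-1}g_\rho$.

\section{The kernel Laplacian estimate}
\label{sec:kernel}

In this section, we introduce the kernel operators, and we characterize the
estimate by a linear equation.

\subsection{Kernel operators}

Let $k$ be a twice continuously differentiable positive semi-definite kernel on
$\R^d$. Its reproducing kernel Hilbert space $\cH$ is separable, and
$\scap{\cdot}{\cdot}$ and $\norm{\cdot}$ always refer to it. Every $v\in\cH$ is
continuously differentiable, with $v(x)=\scap{v}{k_x}$ and
$\partial_jv(x)=\scap{v}{\partial_jk_x}$ \cite{Zhou}. Fix a closed cube $Q$
containing the support of $\rho_X$, and set
\[
\kappa^2=\sup_{x\in Q}\Big(\norm{k_x}^2+\sum_{j\le d}\norm{\partial_jk_x}^2\Big),
\quad
\Sigma=\E[k_X\otimes k_X],\quad
L=\sum_{j\le d}\E[\partial_jk_X\otimes\partial_jk_X],\quad
\theta=\E[Yk_X].
\]
The empirical versions $\hat\Sigma$ and $\hat L$ average over the $n$ inputs, and
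$\hat\theta$ averages over the $n_\ell$ labelled pairs. Given $\lambda,\mu>0$, let
\[
\tau=\lambda\mu,\qquad C=\Sigma+\lambda L,\qquad \hat C=\hat\Sigma+\lambda\hat L,
\qquad A=C+\tau,\qquad \hat A=\hat C+\tau,
\]
where scalars stand for multiples of the identity. Thus $C=\E C_X$ and
$\hat C=n^{-1}\sum_{i\le n}C_{X_i}$, where
\begin{equation}
\label{eq:Cx}
C_x=k_x\otimes k_x+\lambda\sum_{j\le d}\partial_jk_x\otimes\partial_jk_x\succeq0,
\qquad \Tr C_x\le(1+\lambda)\kappa^2\quad\text{for }x\in Q.
\end{equation}
For a positive operator $B$ we write $\norm{v}_B^2=\scap{v}{Bv}$. In particular,
$\norm{v}_\Sigma=\norm{v}_{L^2}$.

\subsection{Spectral filtering on a low-rank space}

Let $\cH_p=\Span\{k_{X_1},\dots,k_{X_p}\}$. In practice $p\le n$, but we will not
need this. Algorithm~1 of \cite{CPBR} computes generalized eigenvectors, that is, a
basis $(v_i)$ of $\cH_p$ with $\scap{v_i}{(\hat L+\mu)v_j}=\delta_{ij}$ and
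$\scap{v_i}{\hat\Sigma v_j}=\lambda_i\delta_{ij}$. With the Tikhonov filter, it
returns $\hat g_p=\sum_i(\lambda_i+\lambda)^{-1}\scap{\hat\theta}{v_i}v_i$. Since
$\scap{v_i}{\hat Av_j}=(\lambda_i+\lambda)\delta_{ij}$, this means that
\begin{equation}
\label{eq:galerkin}
\hat g_p\in\cH_p,\qquad
\scap{\hat A\hat g_p}{v}=\scap{\hat\theta}{v}\quad\text{for all }v\in\cH_p.
\end{equation}
We write $[g]$ for the function $g$ clipped to $[-c_Y,c_Y]$. The proof in
\cite{CPBR} replaces $\hat g_p$ by $[\hat g_p]$ when it passes to expectations. We
treat both estimates.

\section{Statistical analysis}
\label{sec:statistics}

In this section, we state the convergence rates. The assumptions are those of
\cite{CPBR}.

\begin{assumption}[Source condition]
\label{ass:source}
The target is a finite sum $g_\rho=\sum_{i\le r}\beta_ie_i$.
\end{assumption}

\begin{assumption}[Approximation condition]
\label{ass:approx}
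Each $e_i$ has a representative in $\cH$, still denoted by $e_i$.
\end{assumption}

\begin{assumption}[Eigenvalue decay]
\label{ass:decay}
We have $L\preceq c\Sigma^a$ for some $c>0$ and $a\in[0,1]$.
\end{assumption}

The labels enter the bound through a variance parameter. Let
\[
\sigma_*^2=\tau\E\norm{Yk_X-\theta}_{A^{-1}}^2,
\qquad \sigma_\ell^2=c_Y^2\Tr\Sigma.
\]
We have $\sigma_*\le\sigma_\ell$ because $A\succeq\tau$. The value adopted in the
analysis of \cite{CPBR} is $\sigma_\ell$, with the comment that a smaller one may
be available, and $\sigma_*$ is the smallest value that their definition allows. We
assume $\sigma_\ell>0$, since otherwise $\hat g_p=g_\rho=0$. Finally, define
\[
\cB(\sigma)=\lambda^2+\lambda\mu+\frac{\sigma^2n_\ell^{-1}+n^{-1}}{\lambda\mu}
+\frac1p+\frac{\lambda}{p^a}.
\]

\begin{theorem}[Convergence rates]
\label{thm:main}
Let Assumptions~\ref{ass:source}, \ref{ass:approx} and~\ref{ass:decay} hold. There
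is a constant $K$ such that, for all $1\le n_\ell\le n$, $p\ge1$ and
$\lambda,\mu>0$,
\begin{align}
\E\norm{[\hat g_p]-g_\rho}_{L^2}^2&\le K\,\cB(\sigma_*),\label{eq:clipped}\\
\E\norm{\hat g_p-g_\rho}_{L^2}^2&\le K\,\cB(\sigma_\ell).\label{eq:unclipped}
\end{align}
In \eqref{eq:unclipped}, $\sigma_\ell$ may be lowered to $\sigma_*$ whenever
\begin{equation}
\label{eq:regime}
n\lambda\mu\ge1+\lambda.
\end{equation}
In particular, let $a>0$, fix the ratio $n_\ell/n$, and take
$\lambda=\lambda_0n^{-1/4}$, $\mu=\mu_0n^{-1/4}$ and $p\ge p_0n^s$, with
$s=\max(1/2,1/(4a))$ and $\lambda_0,\mu_0,p_0>0$. Then both risks are
$O(n^{-1/2})$.
\end{theorem}

The bound of \cite[Theorem~1]{CPBR} is obtained from $\cB$ by adding
$n_\ell^{-2}/(\lambda\mu)$ and by replacing $1/p$ with $\log(p)/p$ in the last two
terms, where $p\ge2$ is implicit. Its rate
$n^{-1/2}+\sigma_\ell^2n_\ell^{-1/2}$ is stated for $p=p_0n^s\log n$. Both
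statements therefore follow from Theorem~\ref{thm:main}.

Condition \eqref{eq:regime} is only required to combine the two refinements, no
clipping and the smallest variance parameter. We do not claim this combination
without it. The condition holds whenever the bound is small, since
\begin{equation}
\label{eq:trivial}
n\lambda\mu<1+\lambda\quad\Longrightarrow\quad
\cB(0)\ge\lambda^2+\frac1{1+\lambda}\ge\frac12.
\end{equation}

Our proof also avoids two delicate points of the original one. Its lemma on the
basis term uses $PBP\preceq B$ for a projection $P$ and a positive operator $B$,
which fails in general. Its last step drops a term of the form
$\tau^{-1}e^{-c'n\tau}$, which the stated bound does not dominate when $n\tau$
grows more slowly than $\log n$.

\section{Conclusion}

The rates of kernel Laplacian regularization follow from the fact that the estimate
is a projection. In the empirical norm, Pythagoras' theorem separates the sampling
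error from the low-rank error. The first is a variance. The second concerns a single
function instead of a whole operator, so that a telescoping sum controls it.
Returning to $L^2$ costs no more than the terms already in the bound. The space
$\cH_p$ only matters in Lemma~\ref{lem:lowrank}, so other subsampling schemes can
be analyzed by replacing that lemma.

\appendix

\section{Consistency analysis}
\label{app:consistency}

In this section, we prove \eqref{eq:clipped}.

\subsection{Outline of the proof}

We study $u=\hat g_p-g_\lambda$ in the norm $\norm{\cdot}_{\hat A}$.
Proposition~\ref{prop:projection} splits this error, Lemma~\ref{lem:lowrank} bounds
its low-rank part, and Lemma~\ref{lem:contraction} brings it back to $L^2$.
Lemma~\ref{lem:resolvent} only serves to lower $\sigma_\ell$ to $\sigma_*$.

The symbol $\lesssim$ hides constants that do not depend on
$n,n_\ell,p,\lambda,\mu$. We repeatedly use that the average $\bar\zeta$ of $m$
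independent copies of a random vector $\zeta$ in a Hilbert space satisfies
\begin{equation}
\label{eq:variance}
\E\norm{\bar\zeta-\E\zeta}^2=m^{-1}\E\norm{\zeta-\E\zeta}^2
\le m^{-1}\E\norm{\zeta}^2.
\end{equation}

\subsection{Risk decomposition}

By Assumptions~\ref{ass:source} and~\ref{ass:approx}, the function
$g_\lambda=\sum_{i\le r}\beta_ie_i/(1+\lambda\omega_i)$ lies in $\cH$, and
\begin{equation}
\label{eq:bias}
\norm{g_\lambda}\lesssim1,\qquad
\norm{g_\lambda-g_\rho}_{L^2}\lesssim\lambda,\qquad
Cg_\lambda=\theta,\qquad
\norm{C_Xg_\lambda}\lesssim1\quad\text{a.s.}
\end{equation}
The first two facts are read off the finite sum. The third holds because
$Le_i=\omega_i\Sigma e_i$ by \eqref{eq:eigen}, and $\theta=\Sigma g_\rho$. For the
fourth, the terms with $\omega_i>0$ are bounded thanks to \eqref{eq:Cx}. When
$\omega_i=0$, we have $\nabla e_i(X)=0$ almost surely, so that
$C_Xe_i=e_i(X)k_X$.

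\begin{proposition}[Risk decomposition]
\label{prop:projection}
For every $w\in\cH$ such that $g_\lambda-w\in\cH_p$,
\[
\norm{u}_{\hat A}^2\le
3\norm{\hat\theta-\theta}_{\hat A^{-1}}^2
+\frac3\tau\norm{(\hat C-C)g_\lambda}^2+3\tau\norm{g_\lambda}^2
+\norm{w}_{\hat A}^2.
\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the projection onto $\cH_p$ that is orthogonal for
$\norm{\cdot}_{\hat A}$. Equation \eqref{eq:galerkin} says that
$\hat g_p=\Pi\hat A^{-1}\hat\theta$. By Pythagoras' theorem,
\[
\norm{u}_{\hat A}^2
=\norm{\Pi(\hat A^{-1}\hat\theta-g_\lambda)}_{\hat A}^2
+\norm{g_\lambda-\Pi g_\lambda}_{\hat A}^2
\le\norm{\hat\theta-\hat Ag_\lambda}_{\hat A^{-1}}^2+\norm{w}_{\hat A}^2.
\]
To conclude, write
$\hat\theta-\hat Ag_\lambda=(\hat\theta-\theta)-(\hat C-C)g_\lambda-\tau g_\lambda$
and use $\hat A^{-1}\preceq\tau^{-1}$.
\end{proof}

\subsection{Inequalities in expectation}

In this subsection, we prove the three lemmas. They are independent of each other.

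\begin{lemma}[Low-rank approximation]
\label{lem:lowrank}
There is a random $w\in\cH$ such that $g_\lambda-w\in\cH_p$,
$\norm{w}\le\norm{g_\lambda}$ and $\E\norm{w}_C^2\lesssim p^{-1}+\lambda p^{-a}$.
\end{lemma}

\begin{proof}
Let $w_j$ be the orthogonal projection in $\cH$ of $g_\lambda$ onto $\cH_j^\perp$,
with $w_0=g_\lambda$. Since $w_{j+1}$ is orthogonal to $k_{X_{j+1}}$ and to
$w_j-w_{j+1}$,
\[
w_j(X_{j+1})^2=\scap{w_j-w_{j+1}}{k_{X_{j+1}}}^2
\le\kappa^2\big(\norm{w_j}^2-\norm{w_{j+1}}^2\big).
\]
As $X_{j+1}$ is independent of $w_j$, the left side has mean
$\E\norm{w_j}_\Sigma^2$. Summing over $0\le j<p$ shows that
$\E\norm{w_j}_\Sigma^2\le\kappa^2\norm{g_\lambda}^2/p$ for some deterministic
$j<p$. Take $w=w_j$. Assumption~\ref{ass:decay} and H\"older's inequality in an
eigenbasis of $\Sigma$ give
$\norm{w}_L^2\le c\norm{w}_\Sigma^{2a}\norm{w}^{2-2a}$. By Jensen's inequality,
$\E\norm{w}_L^2\le c\norm{g_\lambda}^2(\kappa^2/p)^a$.
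\end{proof}

\begin{lemma}[Mean resolvent]
\label{lem:resolvent}
Assume \eqref{eq:regime}. Let $I\subset\{1,\dots,n\}$ have at least $n/4$ elements,
and let $A_I=\tau+|I|^{-1}\sum_{i\in I}C_{X_i}$. Then
\[
\hat A^{-1}\preceq4A_I^{-1}
\qquad\text{and}\qquad
\E[A_I^{-1}]\preceq(1+4\kappa^2)A^{-1}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $A_I\preceq4\hat A$. For the second, let $R=A-A_I$.
Applying the resolvent identity twice gives
\[
A_I^{-1}=A^{-1}+A^{-1}RA^{-1}+A^{-1}RA_I^{-1}RA^{-1}.
\]
We have $\E R=0$ and $RA_I^{-1}R\preceq R^2/\tau$. Moreover, by independence,
\eqref{eq:Cx} and \eqref{eq:regime},
\[
\frac{\E[R^2]}{\tau}=\frac{\E[C_X^2]-C^2}{|I|\tau}
\preceq\frac{(1+\lambda)\kappa^2}{|I|\tau}\,C\preceq4\kappa^2A.\qedhere
\]
\end{proof}

\begin{lemma}[From the sample to the population]
\label{lem:contraction}
If $\varphi:\R\to\R$ is $b$-Lipschitz, then
\[
\Delta=\sup_{v\in\cH}\Big\{\int\varphi(v)\,d\rho_X
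-\frac1n\sum_{i\le n}\varphi(v(X_i))-\tau\norm{v}^2\Big\}
\qquad\text{satisfies}\qquad
\E\Delta\le\frac{b^2\kappa^2}{n\tau}.
\]
\end{lemma}

\begin{proof}
With independent uniform signs $\varepsilon_i$, we have
\begin{align*}
\E\Delta
&\le\E\sup_v\Big\{\frac2n\sum_i\varepsilon_i\varphi(v(X_i))-\tau\norm{v}^2\Big\}\\
&\le\E\sup_v\Big\{\frac{2b}n\sum_i\varepsilon_i\scap{v}{k_{X_i}}-\tau\norm{v}^2\Big\}
=\frac{b^2}{n^2\tau}\E\Big\|\sum_i\varepsilon_ik_{X_i}\Big\|^2
\le\frac{b^2\kappa^2}{n\tau}.
\end{align*}
The first inequality is symmetrization: replace the integral by an average over an
independent sample, exchange the two samples according to the signs, and give half
of the penalty to each of them. The second is contraction, applied to one index at
a time. After factoring out $2/n$ and collecting the other terms in $F(v)$, we have
\[
\E_{\varepsilon_i}\sup_v\{F(v)+\varepsilon_i\varphi(v(X_i))\}
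=\frac12\sup_{v,v'}\{F(v)+F(v')+\varphi(v(X_i))-\varphi(v'(X_i))\}.
\]
The last difference is at most $b|v(X_i)-v'(X_i)|$, and the absolute value can then
be dropped by symmetry in $v$ and $v'$. This gives the same expression with
$\varphi(t)$ replaced by $bt$.
\end{proof}

\subsection{Averaged risk and end of the proof}

\begin{proposition}[Empirical error]
\label{prop:empirical}
We have $\E\norm{u}_{\hat A}^2\lesssim\cB(\sigma_\ell)$. Under \eqref{eq:regime},
we have $\E\norm{u}_{\hat A}^2\lesssim\cB(\sigma_*)$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:projection} to the $w$ of Lemma~\ref{lem:lowrank}. With
the Hilbert--Schmidt norm,
\[
\norm{w}_{\hat A}^2\le\norm{w}_C^2
+\big(\tau+\norm{\hat C-C}_{\mathrm{HS}}\big)\norm{g_\lambda}^2.
\]
By \eqref{eq:variance}, \eqref{eq:bias} and \eqref{eq:Cx},
\begin{equation}
\label{eq:moments}
\E\norm{(\hat C-C)g_\lambda}^2\lesssim\frac1n,\qquad
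\E\norm{\hat C-C}_{\mathrm{HS}}\lesssim\frac{1+\lambda}{\sqrt n}
\le\lambda^2+\frac2{\sqrt n}\le\lambda^2+\tau+\frac1{n\tau}.
\end{equation}
Therefore
$\E\norm{u}_{\hat A}^2\lesssim\cB(0)+\E\norm{\hat\theta-\theta}_{\hat A^{-1}}^2$.
The last term is at most $\sigma_\ell^2/(n_\ell\tau)$, by
$\hat A^{-1}\preceq\tau^{-1}$ and \eqref{eq:variance}. This proves the first claim.
It also proves the second one if $n_\ell>n/4$, because then
$\cB(\sigma_\ell)\lesssim\cB(0)$.

If $n_\ell\le n/4$, let $I$ be the set of unlabelled indices. Then $A_I$ is
independent of $\hat\theta$, and Lemma~\ref{lem:resolvent} and \eqref{eq:variance}
give
\[
\E\norm{\hat\theta-\theta}_{\hat A^{-1}}^2
\le4\E\norm{\hat\theta-\theta}_{A_I^{-1}}^2
\lesssim\E\norm{\hat\theta-\theta}_{A^{-1}}^2
=\frac{\sigma_*^2}{n_\ell\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:clipped}]
The clipped risk never exceeds $4c_Y^2$, so by \eqref{eq:trivial} we may assume
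\eqref{eq:regime}. Let $\varphi(t)=\min(t^2,4c_Y^2)$, which is $4c_Y$-Lipschitz.
Clipping is $1$-Lipschitz, takes values in $[-c_Y,c_Y]$ and leaves $g_\rho$
unchanged. Hence $([\hat g_p]-[g_\lambda])^2\le\varphi(u)$ and
$|[g_\lambda]-g_\rho|\le|g_\lambda-g_\rho|$. By the definition of $\Delta$,
\[
\int\varphi(u)\,d\rho_X\le\norm{u}_{\hat\Sigma}^2+\tau\norm{u}^2+\Delta
\le\norm{u}_{\hat A}^2+\Delta.
\]
Proposition~\ref{prop:empirical}, Lemma~\ref{lem:contraction} and \eqref{eq:bias}
now yield
\[
\E\norm{[\hat g_p]-g_\rho}_{L^2}^2
\le2\E\norm{u}_{\hat A}^2+2\E\Delta+2\norm{g_\lambda-g_\rho}_{L^2}^2
\lesssim\cB(\sigma_*).\qedhere
\]
\end{proof}

For the parameters in the last part of Theorem~\ref{thm:main}, we have
$\tau=\lambda_0\mu_0n^{-1/2}$, $s\ge1/2$ and $as\ge1/4$. Every term of
$\cB(\sigma_\ell)$ is then $O(n^{-1/2})$, so that part follows from
\eqref{eq:clipped} and \eqref{eq:unclipped}.

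\section{Removing the clipping}
\label{app:unclipped}

In this section, we prove the statements about $\hat g_p$ itself. The square is not
Lipschitz, so we need a substitute for Lemma~\ref{lem:contraction}. We use the
Golden--Thompson inequality: $\Tr e^{H+G}\le\Tr(e^He^G)$ for real symmetric
matrices $H$ and $G$ \cite[Section~IX.3]{Bhatia}. The usual argument based on it
loses a logarithm, which we avoid by weighting the scales of the cube $Q$.

\subsection{A lower bound on the empirical covariance}

\begin{lemma}[Covariance lower bound]
\label{lem:covariance}
For a nonempty set $J\subset\{1,\dots,n\}$, let
$\Sigma_J=|J|^{-1}\sum_{i\in J}k_{X_i}\otimes k_{X_i}$ and
$\eta_J=\sup_{\norm{v}\le1}\scap{v}{(\Sigma-2\Sigma_J)v}\ge0$. Then
$\E\eta_J\lesssim1/|J|$.
\end{lemma}

\begin{proof}
For $m\ge1$, cut $Q$ into $2^{md}$ equal cubes, and let $W_m$ be spanned by the
$k_x$ at their lower corners. Set $W_0=\{0\}$, and let $P_m$ be the orthogonal
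projection onto $W_m$. These spaces are nested. Since $x\mapsto k_x$ is
$\kappa$-Lipschitz on $Q$, we have $\norm{k_x-P_mk_x}\lesssim2^{-m}$ on $Q$.

Fix $N$, and work in the finite-dimensional space $W_N$. Let
$D=\sum_{m=1}^Nm(P_m-P_{m-1})\succeq1$ and $z_x=D^{1/2}P_Nk_x$. There is a constant
$M$, independent of $N$ and of $x\in Q$, such that
\[
\norm{z_x}^2\le\sum_{m\ge1}m\norm{k_x-P_{m-1}k_x}^2\le M,
\qquad\text{and moreover}\qquad
\Tr e^{-dD}\le\sum_{m\ge1}(2/e)^{md}\le3.
\]
Let $Z_i=z_{X_i}\otimes z_{X_i}/M$, $\bar Z=\E Z_i$ and $G_i=\bar Z/4-Z_i/2$. Since
$0\preceq Z_i\preceq1$, we have
\[
\E[G_i^2]=\tfrac14\E[Z_i^2]-\tfrac3{16}\bar Z^2\preceq\tfrac14\bar Z=-\E G_i.
\]
As $e^t\le1+t+t^2$ for $|t|\le1$, this gives $\E e^{G_i}\preceq1$. We can thus
remove the independent $G_i$ one at a time with the Golden--Thompson inequality:
\[
\E\Tr\exp\Big(\sum_{i\in J}G_i-dD\Big)\le\Tr e^{-dD}\le3.
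\]
Let $\Lambda$ be the positive part of the largest eigenvalue of
$\sum_{i\in J}G_i-dD$. It is at most the trace on the left, so $\E\Lambda\le3$.
Moreover,
\[
\frac{|J|}{4M}D^{1/2}P_N(\Sigma-2\Sigma_J)P_ND^{1/2}
=\sum_{i\in J}G_i\preceq dD+\Lambda\preceq(d+\Lambda)D.
\]
Multiply by $D^{-1/2}$ on both sides. The supremum defining $\eta_J$, restricted to
$W_N$, thus has mean at most $4M(d+3)/|J|$. These restricted suprema increase to
$\eta_J$, because $P_Nv\to v$ uniformly on $Q$ for every $v\in\cH$. Monotone
convergence ends the proof.
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of \eqref{eq:unclipped} and of its refinement]
If $|J|\ge n/4$, then $\Sigma_J\preceq4\hat A$, so that
\[
\norm{u}_{L^2}^2\le2\norm{u}_{\Sigma_J}^2+\eta_J\norm{u}^2
\le8\norm{u}_{\hat A}^2+2\eta_J\norm{g_\lambda}^2+2\eta_J\norm{\hat g_p}^2.
\]
Proposition~\ref{prop:empirical} handles the first term. The second has mean
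$\lesssim1/n\le\cB(0)$, by Lemma~\ref{lem:covariance} and \eqref{eq:moments}. In
view of \eqref{eq:bias}, it remains to bound $\E[\eta_J\norm{\hat g_p}^2]$ for one
such set $J$.

Take $v=\hat g_p$ in \eqref{eq:galerkin}. By the Cauchy--Schwarz inequality,
\[
\norm{\hat g_p}_{\hat A}^2=\frac1{n_\ell}\sum_{i\le n_\ell}Y_i\hat g_p(X_i)
\le c_Y\sqrt{n/n_\ell}\,\norm{\hat g_p}_{\hat A},
\qquad\text{so}\qquad
\tau\norm{\hat g_p}^2\le\norm{\hat g_p}_{\hat A}^2\le\frac{c_Y^2n}{n_\ell}.
\]
With $J=\{1,\dots,n\}$, we get
$\E[\eta_J\norm{\hat g_p}^2]\lesssim1/(n_\ell\tau)\lesssim\cB(\sigma_\ell)$. This
proves \eqref{eq:unclipped}. It also proves the refinement if $n_\ell>n/4$, where
$\cB(\sigma_\ell)\lesssim\cB(0)$.

Finally, assume \eqref{eq:regime} and $n_\ell\le n/4$. Then $n\ge4$, and the
unlabelled indices contain two disjoint sets $I$ and $J$, each of size at least
$n/4$. From $\hat g_p=\Pi\hat A^{-1}\hat\theta$ we get
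$\tau\norm{\hat g_p}^2\le\norm{\hat\theta}_{\hat A^{-1}}^2
\le4\norm{\hat\theta}_{A_I^{-1}}^2$. Since $\eta_J$, $A_I$ and $\hat\theta$ are
independent, Lemmas~\ref{lem:resolvent} and~\ref{lem:covariance} give
\[
\E[\eta_J\norm{\hat g_p}^2]\lesssim\frac1{n\tau}\E\norm{\hat\theta}_{A^{-1}}^2
=\frac1{n\tau}\Big(\norm{\theta}_{A^{-1}}^2+\frac{\sigma_*^2}{n_\ell\tau}\Big)
\lesssim\cB(\sigma_*).
\]
The last step uses $n\tau\ge1$ and $\norm{\theta}_{A^{-1}}\le c_Y$. The latter holds
because $\scap{\theta}{v}=\E[Yv(X)]\le c_Y\norm{v}_A$ for all $v\in\cH$. This
completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
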